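\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}\Large\bf
A sharp norm bound for conjugated Christoffel-Darboux projections
of Chebyshev systems
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Christoffel-Darboux kernel for multiple orthogonal polynomials of
mixed type represents a non-orthogonal projection of rank $n$.
Multiplying the kernel by $h(x)/h(y)$ changes the norm of this
projection, but leaves the polynomials and the point process
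unchanged. We prove that the infimum of the norm over $h$ is at most
$1/\sin(\pi/2n)$ whenever the two spaces of linear forms are weak
Chebyshev spaces. This includes the Gaussian weights of
non-intersecting Brownian motions. Within the class of Chebyshev
systems the constant is best possible for every pair of multi-indices
outside the case of ordinary orthogonal polynomials. It is approached
by random matrices with external source, for suitable polynomial
potentials of degree $4n$.
\end{abstract}

\section{Introduction}
In 2005, Daems and Kuijlaars \cite{DK} introduced multiple orthogonal
polynomials of mixed type, and extended to them the Riemann-Hilbert
problems of \cite{FIK,VAGK}. The data are $p$ weights $w_{1,j}$, $q$
weights $w_{2,k}$, and two multi-indices with the same sum $n$. These
determine two $n$-dimensional spaces $F$ and $G$ of functions. The
basic hypothesis of the theory is
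\begin{align}\label{normal}
 F\cap G^\perp=\{0\}.
\end{align}
Under this hypothesis the Riemann-Hilbert problem is solvable, and the
Christoffel-Darboux kernel $K$ represents the projection onto $F$
parallel to $G^\perp$. For Gaussian weights, (\ref{normal}) is obtained
in \cite[Lemma 6.1]{DK} from the fact that $F$ and $G$ are Chebyshev
spaces. Counting sign changes is also the usual route to normality for
Angelesco, AT and Nikishin systems \cite{FL,Kui,NS}.

In this paper we determine how far this qualitative statement can be
improved. The norm of $K$ is the reciprocal of the sine of the angle
between $F$ and $G^\perp$. As it stands, this angle can be arbitrarily
small, even for $n=1$. However, the Riemann-Hilbert problem involves
only the products $w_{1,j}w_{2,k}$. We may therefore multiply all
$w_{1,j}$ by a positive function $h$ and divide all $w_{2,k}$ by it.
The kernel becomes
\begin{align}\label{conj}
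 K_h(x,y)=\frac{h(x)}{h(y)}\,K(x,y),
\end{align}
which has the same correlation functions. Such conjugations are
routinely made before a scaling limit is taken, see for example
\cite{DKV}. So the intrinsic quantity is
\begin{align}\label{kappa}
 \kappa(K)=\inf_h\|K_h\|_{L^2\to L^2}.
\end{align}
For $p=q=1$ and positive weights, the choice $h^2=w_{2,1}/w_{1,1}$ makes
the projection orthogonal, and $\kappa(K)=1$.

Our main result, proved in sections 3 and 4, is that
\begin{align}\label{main}
 \kappa(K)\le\frac1{\sin(\pi/2n)}
\end{align}
for any two weak Chebyshev spaces of dimension $n$ that satisfy
(\ref{normal}). In other words, the angle can be made larger than any
number below $\pi/2n$.

The Christoffel-Darboux formula of \cite{DK} has only $p+q$ terms, and
one might hope for a bound that depends on $p+q$ only. There is no such
bound. We show in section 5 that for every pair of multi-indices with
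$p+q\ge3$ there are Chebyshev systems of weights for which $\kappa(K)$
is arbitrarily close to $1/\sin(\pi/2n)$. These weights depend on $n$.
We also construct a single discrete Angelesco system for which
$\kappa(K)\sim 2n/\pi$ along a subsequence. Section 6 returns to
Brownian motions. There (\ref{main}) holds for all starting points and
endpoints, but we prove sharpness only when one endpoint is allowed two
positions. The results are collected in Table \ref{table}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|p{4.6cm}|p{3.3cm}|p{3.3cm}|}\hline
Positive weights spanning Chebyshev spaces & Polynomials &
Supremum of $\kappa(K)$\\ \hline\hline
$p=q=1$ & orthogonal & $1$\\ \hline
$p=1$, $q\ge2$ & multiple orthogonal & $1/\sin(\pi/2n)$\\ \hline
$p\ge2$, $q\ge2$ & mixed type & $1/\sin(\pi/2n)$\\ \hline
\end{tabular}
\end{center}
\caption{The supremum over all weights, for fixed multi-indices with
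positive entries and sum $n$.}\label{table}
\end{table}

We are not aware of an earlier estimate of (\ref{kappa}) for general
Chebyshev systems. The closest work concerns diagonal scaling of
matrices. Rump \cite{Rum} bounded the optimally scaled condition number
of an $n\times n$ matrix by $(3+2\sqrt2)n$ divided by its componentwise
distance to singularity. In control theory, (\ref{kappa}) is the
standard upper bound for Doyle's structured singular value \cite{Doy}.
The analogue of (\ref{main}) for the structured singular value itself is
elementary, see Remark \ref{mu}. It does not imply (\ref{main}), since
for general matrices the ratio of the two quantities is unbounded, as
Treil showed \cite{Tre}. Our proof instead compares the lengths of four
spherical polygons that are attached to an extremal configuration.

\section{Multiple orthogonality and Chebyshev spaces}
Throughout, $\mu$ is a positive Borel measure on a Borel set
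$\Delta\subset\R$. In \cite{DK} it is Lebesgue measure on $\R$. We write
$\mathcal P_n$ for the real polynomials of degree less than $n$.

\subsection{The spaces of linear forms}
Given weights $w_{1,1},\ldots,w_{1,p}$ and $w_{2,1},\ldots,w_{2,q}$, and
multi-indices $\vec n$ and $\vec m$ with positive entries and
$|\vec n|=|\vec m|=n$, put
\begin{align}\label{FG}
 F_{\vec n}=\sum_{j=1}^p\mathcal P_{n_j}w_{1,j},\qquad
 G_{\vec m}=\sum_{k=1}^q\mathcal P_{m_k}w_{2,k}.
\end{align}
More generally, let $F$ and $G$ be $n$-dimensional spaces of real Borel
functions on $\Delta$, which are also $n$-dimensional subspaces of
$L^2(\mu)$. Condition (\ref{normal}) holds if and only if there are
bases $\phi_1,\ldots,\phi_n$ of $F$ and $\psi_1,\ldots,\psi_n$ of $G$
with $\int\phi_j\psi_k\,d\mu=\delta_{j,k}$. In that case
\begin{align}\label{defK}
 K(x,y)=\sum_{j=1}^n\phi_j(x)\psi_j(y)
\end{align}
is the kernel of the projection onto $F$ parallel to $G^\perp$
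\cite[Lemmas 4.1 and 4.2]{DK}. We denote this projection by $K$ as
well, and let it act componentwise on vector valued functions. The
infimum in (\ref{kappa}) is over all Borel functions $h>0$ for which
$hF$ and $h^{-1}G$ are contained in $L^2(\mu)$. Interchanging $F$ and
$G$ does not change $\kappa(K)$.

\subsection{Chebyshev spaces}
\begin{definition}
An $n$-dimensional space of real functions on $\Delta$ is a
\textbf{weak Chebyshev space} if it has a basis
$\phi_1,\ldots,\phi_n$ with
\[
 \det(\phi_j(x_k))_{j,k=1}^n\ge0
 \qquad\mbox{for all }x_1<\cdots<x_n\mbox{ in }\Delta.
\]
It is a \textbf{Chebyshev space} if the inequality is always strict.
\end{definition}

The spaces $\sum_j\mathcal P_{n_j}e^{\alpha_jx}$ with distinct real
$\alpha_j$ are Chebyshev spaces on $\R$, see \cite[Chapter 4]{NS}.
Multiplication by a positive function preserves both properties. The
Angelesco space
\begin{align}\label{ang}
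 A_{m_1,m_2}=\mathcal P_{m_1}1_{(-\infty,0)}+\mathcal P_{m_2}1_{(0,\infty)}
\end{align}
is a weak Chebyshev space on $\R\setminus\{0\}$. Its determinant is a
product of two Vandermonde determinants if exactly $m_1$ of the points
are negative, and it is zero otherwise.

If $F$ and $G$ are weak Chebyshev spaces with biorthogonal bases, then
\begin{align}\label{density}
 \frac1{n!}\det(\phi_j(x_k))_{j,k=1}^n\det(\psi_j(x_k))_{j,k=1}^n
 \,d\mu(x_1)\cdots d\mu(x_n)
\end{align}
has constant sign and total mass $1$. So it is a probability measure,
namely the biorthogonal ensemble \cite{Bor} with correlation kernel $K$.

\section{The angle inequality}
In this section $X=\{x_1<\cdots<x_N\}$ is a finite set, and orthogonal
complements refer to counting measure on $X$. For a space $F$ of
functions on $X$, we write $F^d$ for the functions $X\to\R^d$ with all
components in $F$. The angle between two non-zero vectors is
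$\angle(a,b)\in[0,\pi]$, and $\hat a=a/|a|$. The goal of the section is
the following result.

\begin{theorem}\label{angle}
Let $F$ and $G$ be $n$-dimensional Chebyshev spaces on $X$. Suppose that
$f\in F^d$ and $u\in(G^\perp)^d$ are not identically zero, and that
\begin{align}\label{close}
 \ip{f(x)}{u(x)}\ge c\,|f(x)|\,|u(x)|\qquad\mbox{for all }x\in X.
\end{align}
Then $c\le\cos(\pi/2n)$.
\end{theorem}

\subsection{Lengths of spherical polygons}
For a function $f:X\to\R^d$ without zeros we define
\begin{align}\label{length}
 L(f)=\sum_{i=1}^N\angle(f(x_i),f(x_{i+1})),
 \qquad\mbox{where }f(x_{N+1}):=(-1)^{n-1}f(x_1).
\end{align}
The next lemma combines the classical bounds on sign changes
\cite{GK,Kar} with Crofton's formula, in the way that Milnor \cite{Mil}
used that formula for total curvature. For $d=2$ the numbers
$(n\mp1)\pi$ also occur as winding angles in \cite{Gal}.

\begin{lemma}\label{crofton}
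Let $F$ be an $n$-dimensional Chebyshev space on $X$. If $f\in F^d$ and
$u\in(F^\perp)^d$ have no zeros, then
\[
 L(f)\le(n-1)\pi\qquad\mbox{and}\qquad L(u)\ge(n+1)\pi.
\]
\end{lemma}

\begin{proof}
First let $d=1$. Then $L/\pi$ counts the sign changes along
$x_1,\ldots,x_{N+1}$, and this number has the parity of $n-1$. So it
suffices to show that along $x_1,\ldots,x_N$ the function $f$ has at
most $n-1$ sign changes, and $u$ has at least $n$.

Let $\phi=(\phi_1,\ldots,\phi_n)$ be a basis of $F$. Any $n$ of the
vectors $\phi(x)$ are linearly independent. By Cramer's rule, the linear
relation between $n+1$ of them has strictly alternating coefficients.
The values of $f$ satisfy the same relation, so $f$ cannot alternate on
$n+1$ points. Next, $\sum_xu(x)\phi(x)=0$ shows that $0$ lies in the
convex hull of the vectors $\mathrm{sign}(u(x))\phi(x)$. By
Carath\'eodory's theorem it lies in the convex hull of $n+1$ of them,
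and then $u$ alternates on these $n+1$ points.

For general $d$, let $\xi$ be uniformly distributed on the unit sphere.
The numbers $\ip\xi a$ and $\ip\xi b$ have opposite signs with
probability $\angle(a,b)/\pi$. Hence $L(f)=\E L(\ip\xi f)$ and
$L(u)=\E L(\ip\xi u)$. Almost surely these scalar functions have no
zeros, so the case $d=1$ applies.
\end{proof}

\subsection{Extension of spherical arcs}
Take an arc of length $\omega$ on a great circle, and extend it equally
at both ends to length $\pi-\omega$. The next lemma controls how the new
endpoints move when the arc is moved.

\begin{lemma}\label{arcs}
Let $0<\omega<\pi/2$, $s=\cos\omega$, $c=\sin\omega$ and
$\gamma=(\pi-\omega)/\omega$. Let $f,g,f',g'$ be unit vectors with
$\ip fg=\ip{f'}{g'}=s$. Define unit vectors
\begin{align}\label{uv}
 u=\frac{f-sg}c,\qquad v=\frac{g-sf}c,
\end{align}
and define $u',v'$ in the same way from $f',g'$. Then
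\[
 \angle(u,u')+\angle(v,v')\le\gamma\left(\angle(f,f')+\angle(g,g')\right).
\]
\end{lemma}

\begin{proof}
We first prove the following claim. Suppose that
$a,b,A,B\in[0,\pi/2]$ satisfy
\begin{align}\label{chords}
 c\sin A\le\sin a+s\sin b,\qquad c\sin B\le\sin b+s\sin a,
\end{align}
and that $a+b\le\omega$. Then $A+B\le\gamma(a+b)$.

Write $a=\tau+\delta$ and $b=\tau-\delta$, so that
$0\le\tau\le\omega/2$. The right-hand sides in (\ref{chords}), divided
by $c$, are $y_1=P+Q$ and $y_2=P-Q$, where
\[
 P=\cot(\omega/2)\sin\tau\cos\delta,\qquad
 Q=\tan(\omega/2)\cos\tau\sin\delta.
\]
We have $\gamma>1$ and $\gamma\omega/2=\pi/2-\omega/2$. The functions
$\sin\gamma\tau/\sin\tau$ and $\cos\gamma\tau/\cos\tau$ decrease on
$(0,\omega/2]$, because $t\cot t$ decreases and $t\tan t$ increases on
$(0,\pi/2)$. Their values at $\omega/2$ are $\cot(\omega/2)$ and
$\tan(\omega/2)$. Therefore
\[
 |P|\le\sin\gamma\tau\,|\cos\delta|,\qquad
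 |Q|\le\cos\gamma\tau\,|\sin\delta|.
\]
It follows that $y_1,y_2\in[0,1]$, and that
\[
 y_1^2+y_2^2+2y_1y_2\cos2\gamma\tau
 =4P^2\cos^2\gamma\tau+4Q^2\sin^2\gamma\tau\le\sin^22\gamma\tau.
\]
This is the same as
$(\cos2\gamma\tau+y_1y_2)^2\le(1-y_1^2)(1-y_2^2)$, and so
\[
 \cos(\arcsin y_1+\arcsin y_2)
 =\sqrt{(1-y_1^2)(1-y_2^2)}-y_1y_2\ge\cos2\gamma\tau.
\]
Both angles lie in $[0,\pi]$. Thus
$A+B\le\arcsin y_1+\arcsin y_2\le2\gamma\tau$, as claimed.

Now let $2a,2b,2A,2B$ be the angles $\angle(f,f')$, $\angle(g,g')$,
$\angle(u,u')$, $\angle(v,v')$. Then $|f-f'|=2\sin a$, and similarly for
the other three pairs. So (\ref{chords}) follows from (\ref{uv}) and the
triangle inequality. If $a+b\le\omega$, the claim gives the lemma. If
$a+b>\omega$ and $A+B\le\pi-\omega=\gamma\omega$, there is nothing to
prove.

In the remaining case, $a+b>\omega$ and $A+B>\pi-\omega$. From
(\ref{uv}) we get $cf=u+sv$ and $cg=v+su$. Since $|f+f'|=2\cos a$, and
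similarly for the other pairs, we obtain
\[
 c\cos a\le\cos A+s\cos B,\qquad c\cos b\le\cos B+s\cos A.
\]
So the claim applies with $(a,b,A,B)$ replaced by
$(\frac\pi2-A,\frac\pi2-B,\frac\pi2-a,\frac\pi2-b)$. It gives
$\pi-a-b\le\gamma(\pi-A-B)$, that is,
\[
 A+B\le\gamma\omega+\frac{a+b-\omega}\gamma\le\gamma(a+b).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{angle}}
Fix $d$. Call $(f,u)$ a \emph{bad pair} for $(F,G)$ if it satisfies the
hypotheses of the theorem with some $c>\cos(\pi/2n)$. Suppose that bad
pairs exist, and choose $X,n,F,G$ admitting one, with $X$ as small as
possible.

\medskip\noindent
\emph{Step 1: if $(f,u)$ is a bad pair for any two $n$-dimensional
Chebyshev spaces on this set $X$, then $f$ and $u$ have no zeros.}

By the Chebyshev property, $f$ vanishes in at most $n-1$ points and $u$
is non-zero in at least $n+1$ points. If $u(z)=0$, restriction to
$X'=X\setminus\{z\}$ therefore gives a bad pair on a smaller set.

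If $f(z)=0$, then $n\ge2$. Put $\sigma(x)=\mathrm{sign}(x-z)$ and
\[
 F'=\{(\sigma\phi)|_{X'}\mid\phi\in F,\ \phi(z)=0\},
\]
and define $G'$ in the same way. These are Chebyshev spaces of dimension
$n-1$. To see this, take a basis in which only the first function is
non-zero at $z$, and expand the determinant along the column of $z$. The
sign of the cofactor is the product of the values of $\sigma$ at the
other points. On $X'$, the functions $\sigma f$ and $\sigma u$ are
non-zero elements of $(F')^d$ and $((G')^\perp)^d$. They satisfy
(\ref{close}) with $c>\cos(\pi/2n)>\cos(\pi/(2n-2))$. So we again have a
bad pair on a smaller set, which is impossible.

\medskip\noindent
\emph{Step 2: an extremal pair and its dual.}

We may normalize $\sum|f(x)|^2=\sum|u(x)|^2=1$. By compactness there is
then a bad pair $(f,u)$ for $(F,G)$ for which $c$ is maximal. Lemma
\ref{crofton} gives $L(f)\ne L(u)$, so that $c<1$. Write $c=\cos\theta$
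and $s=\sin\theta$, where
\begin{align}\label{small}
 0<\theta<\pi/2n.
\end{align}
Call $x$ active if $\ip{\hat f(x)}{\hat u(x)}=c$. At an active point,
the derivative of $\ip{\hat f(x)}{\hat u(x)}$ in the direction
$(f_1,u_1)\in F^d\times(G^\perp)^d$ is
\[
 \ell_x(f_1,u_1)=\frac{\ip{f_1(x)}{\hat u(x)-c\hat f(x)}}{|f(x)|}
 +\frac{\ip{u_1(x)}{\hat f(x)-c\hat u(x)}}{|u(x)|}.
\]
Since $c$ is maximal, no direction makes all these derivatives positive.
By separation, $0$ lies in the convex hull of the functionals $\ell_x$.
So there are $\lambda_x\ge0$, not all zero and vanishing at the inactive
points, with $\sum\lambda_x\ell_x=0$. Put
\[
 g(x)=\lambda_x\frac{\hat f(x)-c\hat u(x)}{|u(x)|},\qquad
 v(x)=\lambda_x\frac{c\hat f(x)-\hat u(x)}{|f(x)|}.
\]
The relation $\sum\lambda_x\ell_x=0$ says that $g\in G^d$ and
$v\in(F^\perp)^d$. At the points where $\lambda_x>0$ we have
\begin{align}\label{frame}
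 \hat g=\frac{\hat f-c\hat u}s,\qquad \hat v=\frac{c\hat f-\hat u}s,
 \qquad \ip{\hat g}{\hat v}=\frac{c-c^3}{s^2}=c.
\end{align}
Hence $(g,v)$ is a bad pair for $(G,F)$. By Step 1 it has no zeros. So
every $\lambda_x$ is positive, and (\ref{frame}) holds on all of $X$.

\medskip\noindent
\emph{Step 3: comparison of lengths.}

From (\ref{frame}) we find that everywhere on $X$
\[
 \ip{\hat f}{\hat g}=s,\qquad \hat u=\frac{\hat f-s\hat g}c,\qquad
 \hat v=\frac{\hat g-s\hat f}c.
\]
These identities also hold at $x_{N+1}$, where all four vectors are
multiplied by the same sign. We apply Lemma \ref{arcs} with
$\omega=\pi/2-\theta$ to each pair $x_i,x_{i+1}$ and add the results.
With Lemma \ref{crofton} this gives
\[
 2(n+1)\pi\le L(u)+L(v)
 \le\frac{\pi+2\theta}{\pi-2\theta}\left(L(f)+L(g)\right)
 \le\frac{\pi+2\theta}{\pi-2\theta}\,2(n-1)\pi.
\]
Thus $\theta\ge\pi/2n$, which contradicts (\ref{small}). Theorem
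\ref{angle} is proved.\hfill$\Box$

\section{The norm of the kernel}
We return to the setting of section 2. If no conjugation gives $K$ a
small norm, then $K$ must enlarge some vector valued function at almost
every point. This kind of duality is standard in control theory, see
\cite{MT,Sha}. We prove the version that we need. A step function has
finitely many steps.

\begin{lemma}\label{dual}
Let $C>1$, and suppose that $\|K_h\|>C$ for every positive step function
$h$. Then there is $\chi\in L^2(\mu;\R^n)$ such that $K\chi\ne0$ and
$|K\chi|\ge C|\chi|$ almost everywhere.
\end{lemma}

\begin{proof}
For $m\ge1$, partition $\R$ into the half-open dyadic intervals of
length $2^{-m}$ in $[-m,m)$ and the two remaining half-lines. Let
$\mathcal S$ be the set of vectors
\[
 \left(\int_E\left(|K\chi|^2-C^2|\chi|^2\right)d\mu\right)_E,
\]
indexed by the cells $E$, where $\chi\in L^2(\mu;\R^d)$ has norm $1$ and
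$d$ is arbitrary. This set is bounded. It is convex, as one sees by
considering $(\sqrt t\,\chi_1,\sqrt{1-t}\,\chi_2)$.

Suppose that the closure of $\mathcal S$ misses the non-negative
orthant. Strict separation gives a vector $(w_E)$ with non-negative
entries whose inner products with the elements of $\mathcal S$ have a
negative supremum. After adding a small constant we may assume that all
$w_E>0$. The step function $h$ that equals $\sqrt{w_E}$ on $E$ then
satisfies $\|hK\chi\|\le C\|h\chi\|$ for all $\chi$. This means that
$\|K_h\|\le C$, contrary to our assumption.

So there is $\chi_m$ of norm $1$ such that
\begin{align}\label{cells}
 \int_E|K\chi_m|^2d\mu\ge C^2\int_E|\chi_m|^2d\mu-\frac1m
\end{align}
for every union $E$ of cells. In particular
$\|K\chi_m\|^2\ge C^2-1/m$. By (\ref{defK}), the values of $K\chi_m$ lie
in a subspace of dimension at most $n$. Projecting the values of
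$\chi_m$ orthogonally onto this subspace does not change $K\chi_m$ and
does not increase $|\chi_m|$. We may therefore assume that $\chi_m$ has
values in $\R^n$ and norm at most $1$.

A subsequence converges weakly to some $\chi$. Since $K$ has finite
rank, $K\chi_m\to K\chi$ in norm along this subsequence, and so
$\|K\chi\|\ge C$. The partitions are nested and the norm is weakly lower
semicontinuous. Hence (\ref{cells}) gives
$\int_E(|K\chi|^2-C^2|\chi|^2)\,d\mu\ge0$ for every union $E$ of cells
of any of the partitions. These sets form an algebra that generates the
Borel sets, and the lemma follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{upper}
Let $F$ and $G$ be weak Chebyshev spaces on $\Delta$ that are
$n$-dimensional subspaces of $L^2(\mu)$, and suppose that
$F\cap G^\perp=\{0\}$. Then for every $C>1/\sin(\pi/2n)$ there is a
positive step function $h$ with $\|K_h\|\le C$. In particular,
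\[
 \kappa(K)\le\frac1{\sin(\pi/2n)}.
\]
\end{theorem}

\begin{proof}
Suppose that there is no such $h$, and take $\chi$ from Lemma
\ref{dual}. Let $f=K\chi\in F^n$, and let $\Delta_0$ be the set of full
measure on which $|f|\ge C|\chi|$.

We first pass to a finite set. Richter's theorem
\cite[Theorem 1.24]{Sch} states that, given finitely many integrable
functions on a measure space, there is a finite positive combination of
point masses that gives them the same integrals. We apply it on
$\Delta_0$ to the functions $\phi_j\psi_k$ and to the components of
$\psi_k\chi$. This yields a finite set $X\subset\Delta_0$ and masses
$r(x)>0$ with
\[
 \sum_{x\in X}r(x)\phi_j(x)\psi_k(x)=\delta_{j,k},\qquad
 \sum_{x\in X}r(x)\psi_k(x)\chi(x)=\int\psi_k\chi\,d\mu.
\]
So $F_0=F|_X$ and $G_0=r\,G|_X$ are $n$-dimensional weak Chebyshev
spaces on $X$, with $F_0\cap G_0^\perp=\{0\}$ for counting measure. The
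projection $K^{(0)}$ onto $F_0$ parallel to $G_0^\perp$ maps $\chi|_X$
to $f|_X$, and $f|_X\ne0$.

Next we make the determinants strictly positive. All minors of the
matrix $T_\varepsilon=(e^{-(x-y)^2/\varepsilon})_{x,y\in X}$ are
positive \cite{Kar}. By the Cauchy-Binet formula,
$F_\varepsilon=T_\varepsilon F_0$ and $G_\varepsilon=T_\varepsilon G_0$
are Chebyshev spaces. As $\varepsilon\to0$ we have $T_\varepsilon\to I$,
so the corresponding projections $K^{(\varepsilon)}$ tend to $K^{(0)}$.

Fix $s$ with $1/C<s<\sin(\pi/2n)$, and put
$f_\varepsilon=K^{(\varepsilon)}\chi$. For small $\varepsilon$ we have
$f_\varepsilon\ne0$ and $|\chi|\le s|f_\varepsilon|$ on $X$. Indeed, the
inequality is trivial where $\chi=0$, and elsewhere it follows from
$|\chi|<s|f|$. The function $u_\varepsilon=f_\varepsilon-\chi$ belongs
to $(G_\varepsilon^\perp)^n$, and it is not identically zero because
$s<1$. Squaring $|f_\varepsilon-u_\varepsilon|\le s|f_\varepsilon|$, we
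get
\[
 2\ip{f_\varepsilon}{u_\varepsilon}
 \ge(1-s^2)|f_\varepsilon|^2+|u_\varepsilon|^2
 \ge2\sqrt{1-s^2}\,|f_\varepsilon|\,|u_\varepsilon|\qquad\mbox{on }X.
\]
Since $\sqrt{1-s^2}>\cos(\pi/2n)$, this contradicts Theorem \ref{angle}.
\end{proof}

\section{The lower bound}
In this section $F$ and $G$ satisfy the hypotheses of Theorem
\ref{upper}. Probabilities and expectations refer to (\ref{density}),
and $\mathcal N(E)$ is the number of points in a set $E$.

\subsection{Ensembles with two states}
We show that $\kappa(K)$ is large if the ensemble is concentrated on two
equally likely states that differ in many points.

\begin{lemma}\label{two}
For $1\le r\le n$ and $\varepsilon>0$ there is
$\eta=\eta(n,r,\varepsilon)>0$ with the following property. Suppose that
$E_0$ and $E_1$ are disjoint Borel sets, and that each of the events
\begin{align}\label{events}
 \{\mathcal N(E_0)=r,\ \mathcal N(E_1)=0\},\qquad
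 \{\mathcal N(E_0)=0,\ \mathcal N(E_1)=r\}
\end{align}
has probability greater than $\frac12-\eta$. Then
$\kappa(K)>1/\sin(\pi/2r)-\varepsilon$.
\end{lemma}

\begin{proof}
For a bounded complex function $\rho$, Andr\'eief's identity gives
\begin{align}\label{gen}
 \E\prod_{j=1}^n(1-\rho(x_j))
 =\det\left(\delta_{j,k}-\int\rho\,\phi_j\psi_k\,d\mu\right)_{j,k=1}^n.
\end{align}
If this is zero, then $K(\rho f)=f$ for a non-zero complex linear
combination $f$ of the $\phi_j$. Then $K_h(\rho hf)=hf$ for every
admissible $h$. Complexification does not change the norm of $K_h$, and
so $\kappa(K)\ge1/\|\rho\|_\infty$.

Put $\theta=\pi/2r$ and $\zeta=e^{i\theta}\cos\theta$, so that
$|1-\zeta|=\sin\theta$ and $\zeta^r+\bar\zeta^r=0$. Let $1-\rho$ be
equal to $\zeta$ on $E_0$, to $z$ on $E_1$, and to $1$ elsewhere. Then
(\ref{gen}) is a polynomial in $z$. On $|z|\le2$ it differs from
$\frac12(\zeta^r+z^r)$ by at most $2^{n+2}\eta$. By Rouch\'e's theorem,
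it has a zero in any prescribed neighborhood of $\bar\zeta$ if $\eta$ is
small enough. For this $z$, the norm $\|\rho\|_\infty$ is as close to
$\sin\theta$ as we wish.
\end{proof}

\begin{remark}\label{mu}
If $\|\rho\|_\infty<\sin(\pi/2n)$, then the product in (\ref{gen}) has
positive real part, so that (\ref{gen}) is not zero. This is the
elementary bound on the structured singular value that was mentioned in
the introduction. It uses only the positivity of (\ref{density}). We do
not know whether positivity alone is enough for Theorem \ref{upper}.
\end{remark}

Two states of this kind already occur for an Angelesco system with two
weights.

\begin{lemma}\label{crystal}
Let $m_1,m_2\ge1$, $n=m_1+m_2$ and $\eta>0$. There are disjoint sets
$S_0,S_1\subset\R\setminus\{0\}$ of $n$ points each, and a measure $\mu$
with support $S_0\cup S_1$, such that for $F=\mathcal P_n$ and
$G=A_{m_1,m_2}$ each of the configurations $S_0$ and $S_1$ has
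probability greater than $\frac12-\eta$.
\end{lemma}

\begin{proof}
We use negative points $y_1,\ldots,y_{2m_1}$ and positive points
$x_1,\ldots,x_{2m_2}$. List them in the order
\[
 y_1,\ x_1,\quad y_2,\ldots,y_{2m_1-1},\quad
 x_2,\ldots,x_{2m_2-1},\quad y_{2m_1},\ x_{2m_2}.
\]
Let the $i$th point $z_i$ of this list have modulus $R^i$, where $R$ is
large, and give it a mass $c_i>0$.

A configuration $S$ of positive probability consists of a set $S^-$ of
$m_1$ negative points and a set $S^+$ of $m_2$ positive points. Its
probability is proportional to
\begin{align}\label{weight}
 D(S)\,D(S^-)\,D(S^+)\prod_{z_i\in S}c_i,
\end{align}
where $D$ is the product of the distances between all pairs of points in
a set. In particular (\ref{normal}) holds, since the sum of these
weights is the determinant of the moment matrix.

Let $H_l$, $H_l^-$ and $H_l^+$ be the numbers of points of $S$, $S^-$
and $S^+$ among $z_1,\ldots,z_l$. As $R\to\infty$ we have
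$|z_i-z_j|\sim R^{\max(i,j)}$. The number of $l\le2n-1$ with
$l\ge\max(i,j)$ is $2n-\max(i,j)$, and therefore
\[
 D(S)\sim R^{\,2n\binom n2-\sum_{l=1}^{2n-1}\binom{H_l}2}.
\]
Similar formulas hold for $S^-$ and $S^+$. Let $l^-$ and $l^+$ be the
numbers of negative and positive points among $z_1,\ldots,z_l$. The
counts $H_l$ and $H_l^\pm$ are linear in the indicator function of $S$.
So we can complete the squares by taking the $c_i$ to be suitable powers
of $R$. Up to a factor that does not depend on $S$, the weight
(\ref{weight}) is then asymptotic to $R^{-\mathcal E(S)/2}$, where
\[
 \mathcal E(S)=\sum_{l=1}^{2n-1}\left[
 \Big(H_l-\frac l2\Big)^2+\Big(H_l^--\frac{l^-}2\Big)^2
 +\Big(H_l^+-\frac{l^+}2\Big)^2\right].
\]

Each square is smallest when the count is a nearest integer to the
number subtracted from it. This happens for all squares of the first
kind if and only if $S$ contains exactly one point from each pair
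$\{z_{2j-1},z_{2j}\}$. These are the pairs
\[
 \{y_1,x_1\},\quad \{y_{2j},y_{2j+1}\}\ (1\le j<m_1),\quad
 \{x_{2j},x_{2j+1}\}\ (1\le j<m_2),\quad \{y_{2m_1},x_{2m_2}\}.
\]
It happens for all squares of the second and third kind if and only if
$S$ contains exactly one point from each of the pairs
$\{y_{2j-1},y_{2j}\}$ and $\{x_{2j-1},x_{2j}\}$. Together, all these
pairs are the edges of the single cycle
\[
 y_1,\ y_2,\ \ldots,\ y_{2m_1},\ x_{2m_2},\ \ldots,\ x_2,\ x_1.
\]
Hence $\mathcal E$ has exactly two minimizers. One is the set $S_0$ of
the $y_j$ with odd $j$ and the $x_j$ with even $j$, and the other is its
complement $S_1$. Their probabilities tend to $\frac12$ as $R\to\infty$.
\end{proof}

\subsection{Random matrices with external source}
We now turn Lemma \ref{crystal} into an example with positive analytic
weights, in the exact setting of \cite{DK}.

\begin{theorem}\label{sharp}
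Let $\vec n$ and $\vec m$ be multi-indices of lengths $p$ and $q$ with
positive entries, where $|\vec n|=|\vec m|=n$ and $p+q\ge3$. Let
$\varepsilon>0$. There are distinct real numbers
$\alpha_1,\ldots,\alpha_p$, distinct real numbers
$\beta_1,\ldots,\beta_q$, and a real polynomial $V$ of degree $4n$ with
positive leading coefficient, such that for the weights
\[
 w_{1,j}(x)=e^{\alpha_jx-V(x)/2},\qquad w_{2,k}(x)=e^{\beta_kx-V(x)/2}
\]
and Lebesgue measure, the kernel of the Chebyshev spaces
{\rm(\ref{FG})} satisfies
\[
 \kappa(K)>\frac1{\sin(\pi/2n)}-\varepsilon.
\]
\end{theorem}

\begin{proof}
By symmetry we may assume that $q\ge2$. Let
$\eta=\eta(n,n,\varepsilon)$. Apply Lemma \ref{crystal} with the pair
$(m_1,n-m_1)$, and let $z_i$ and $c_i$ be the resulting points and
masses. The probabilities of $S_0$ and $S_1$ depend continuously on the
values of the basis functions at the $z_i$. We make three approximations,
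each so close that both probabilities stay above $\frac12-\eta$.

First, as $b\to+\infty$, the functions $1/(1+e^{bx})$ and
$e^{bx}/(1+e^{bx})$ tend to the two indicator functions in (\ref{ang}).
So for a large fixed $b$ we may replace $G$ by
$\mathcal P_{m_1}+\mathcal P_{n-m_1}e^{bx}$, and the masses by
$c_i'=c_i/(1+e^{bz_i})$.

Second, $\sum_j\mathcal P_{n_j}e^{\alpha_jx}$ is the solution space of
$\prod_j(\frac d{dx}-\alpha_j)^{n_j}y=0$. A basis with fixed initial
values depends continuously on the $\alpha_j$, also where they coincide.
So we may replace $F$ by this space, for distinct $\alpha_j$ close to
$0$ with $\alpha_1=0$. In the same way we replace $G$ by
$\sum_k\mathcal P_{m_k}e^{\beta_kx}$, where $\beta_1=0$ and
$\beta_2,\ldots,\beta_q$ are distinct and close to $b$.

Third, let $\Pi(x)=\prod_i(x-z_i)$, and choose $U\in\mathcal P_{2n}$
with $\sqrt\pi\,e^{-U(z_i)}=c_i'|\Pi'(z_i)|$ for all $i$. Put
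\[
 V=\lambda\Pi^2+U-\tfrac12\log\lambda.
\]
Let $E_0$ and $E_1$ be disjoint open neighborhoods of $S_0$ and $S_1$.
By Laplace's method,
\[
 \lim_{\lambda\to\infty}\int_E\phi\psi\,e^{-V}dx
 =\sum_{z_i\in E}c_i'\phi(z_i)\psi(z_i)
\]
for $\phi\in F$, $\psi\in G$, and $E$ equal to $E_0$, $E_1$ or $\R$. For
the measure $e^{-V}dx$, the probability that all points lie in $E_0$ is
a ratio of two determinants of such integrals, and the same holds for
$E_1$. So both probabilities exceed $\frac12-\eta$ for large $\lambda$.

Moving a factor $e^{-V/2}$ from the measure into each of the two spaces
does not change (\ref{density}). The theorem now follows from Lemma
\ref{two} with $r=n$.
\end{proof}

\begin{remark}
For $p=1$, the ensemble in Theorem \ref{sharp} is the eigenvalue
distribution of the Hermitian matrix model
$Z^{-1}e^{-\mathrm{Tr}(V(M)-BM)}dM$, where $B$ has the eigenvalues
$\beta_k$ with multiplicities $m_k$, see \cite{BK}. Taking
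$\vec m=(n-1,1)$, we see that an external source of rank one is enough
to approach the bound.
\end{remark}

\subsection{A fixed system of weights}
The weights in Theorem \ref{sharp} depend on $n$. The maximal growth
rate is also reached by a single system, if we allow a discrete measure.

\begin{theorem}\label{fixed}
There is a finite discrete measure $\mu$ on $[-1,1]\setminus\{0\}$ such
that the kernel $K^{[m]}$ of $F=\mathcal P_{2m}$ and $G=A_{m,m}$ exists
for every $m$, and
\[
 \limsup_{m\to\infty}\frac{\kappa(K^{[m]})}{2m}=\frac2\pi.
\]
\end{theorem}

\begin{proof}
We add atoms in stages $j=1,2,\ldots$, starting from the zero measure.
Suppose that before stage $j$ there are $k$ atoms on each side of $0$.
Choose $m\ge j(k+1)$, and put $r=2(m-k)$ and $\eta=\eta(2m,r,1)$. Take
points $z_i$ and masses $c_i$ from Lemma \ref{crystal} with
$m_1=m_2=m-k$. A dilation does not change the probabilities in that
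lemma. So we may assume that the $z_i$ lie in $[-1,1]$ and differ from
the old atoms. Give $z_i$ the mass $\delta c_i/\Omega(z_i)$, where
\[
 \Omega(x)=\prod_y|x-y|\prod_{y:\,xy>0}|x-y|,
\]
and $y$ runs through the old atoms.

Consider the ensemble with index $(m,m)$ for the enlarged measure. By
(\ref{weight}), the probability that all $2k$ old atoms are occupied
tends to $1$ as $\delta\to0$. Given this event, the other $r$ points
have exactly the distribution of Lemma \ref{crystal}, because $\Omega$
cancels their interaction with the old atoms. Hence for small $\delta$
both events (\ref{events}), with $E_0=S_0$ and $E_1=S_1$, have
probability greater than $\frac12-\eta$.

This remains true if any measure of sufficiently small total mass is
added on $[-1,1]\setminus\{0\}$. We choose the successive values of
$\delta$ so small that the total mass is finite, and that the mass added
after each stage respects this restriction.

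The resulting measure has infinitely many atoms on each side of $0$, so
all $K^{[m]}$ exist. For the index $m$ of stage $j$, Lemma \ref{two}
gives
\[
 \kappa(K^{[m]})>\frac1{\sin(\pi/2r)}-1
 \ge\frac2\pi\Big(1-\frac1j\Big)2m-1.
\]
So the upper limit is at least $2/\pi$. By Theorem \ref{upper} it is at
most $2/\pi$.
\end{proof}

\section{Non-intersecting Brownian motions}
Let $P(t,a,x)=(2\pi t)^{-1/2}e^{-(x-a)^2/2t}$. Suppose that $n_j$
Brownian paths leave from $a_j$ at time $0$, that $m_k$ paths arrive at
$b_k$ at time $1$, and that the paths are conditioned not to meet in
between. By the Karlin-McGregor formula \cite{KM}, their positions at
time $t\in(0,1)$ form the ensemble (\ref{density}) for Lebesgue measure
and the weights
\[
 w_{1,j}(x)=P(t,a_j,x),\qquad w_{2,k}(x)=P(1-t,b_k,x),
\]
see \cite[Section 6]{DK}. The norm of the kernel itself is not bounded
in terms of $n$. Already for one path,
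\[
 \|K\|=\frac{\|w_{1,1}\|\,\|w_{2,1}\|}{\int w_{1,1}w_{2,1}\,dx}
 =\frac{e^{(a_1-b_1)^2/2}}{(4t(1-t))^{1/4}}.
\]
The spaces (\ref{FG}) for these weights are Chebyshev spaces and satisfy
(\ref{normal}) by \cite[Lemma 6.1]{DK}. So Theorem \ref{upper} gives the
following quantitative form of that lemma.

\begin{corollary}\label{brown}
For $n$ non-intersecting Brownian motions, with any starting points,
endpoints and multiplicities, and at any time $t\in(0,1)$, we have
$\kappa(K)\le1/\sin(\pi/2n)$.
\end{corollary}

Brownian paths approach this bound if one of the endpoints is given a
choice between two positions.

\begin{example}
Fix $t\in(0,1)$ and let $R>0$. Let $F$ be spanned by the functions
$P(t,(j-\frac12)R,x)$ with $1\le j\le n$. Put $g_k(x)=P(1-t,kR,x)$, and
let $G$ be spanned by
\[
 g_1,\ \ldots,\ g_{n-1},\ g_n+(-1)^{n-1}g_0.
\]
The determinant of this basis is the sum of the determinants of
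$g_0,\ldots,g_{n-1}$ and of $g_1,\ldots,g_n$. So $G$ is a Chebyshev
space, and (\ref{density}) is a mixture of two ensembles of
non-intersecting paths. In the first the $j$th path runs from
$(j-\frac12)R$ to $(j-1)R$, and in the second it runs to $jR$. The
reflection $x\mapsto nR-x$ shows that both have weight $\frac12$.

As $R\to\infty$, independent Brownian bridges with these endpoints avoid
each other with probability tending to $1$. So the positions at time $t$
are $(j-\frac12-\frac t2)R+o(R)$ in the first ensemble and
$(j-\frac12+\frac t2)R+o(R)$ in the second, in probability. Let $E_0$
and $E_1$ be the neighborhoods of radius $\frac13\min(t,1-t)R$ of these
two sets of positions. They are disjoint, and Lemma \ref{two} and
Theorem \ref{upper} give
\[
 \lim_{R\to\infty}\kappa(K)=\frac1{\sin(\pi/2n)}.
\]
\end{example}

For Brownian motions with all endpoints fixed we have not determined the
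best constant in Corollary \ref{brown}, and we do not know whether it
stays bounded as $n\to\infty$. The weights in Theorem \ref{sharp} differ
from Gaussian weights only by a common positive factor in each of the
two families. So any improvement has to use that factor, and cannot
follow from the Chebyshev property and the number of weights alone.

\end{document}
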